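\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\reach}{\rightsquigarrow}

\title{A short proof of the convergence of the modified Metropolis
algorithm with fixed-order updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Metropolis sampler that sweeps through binary variables in a fixed order
can be trapped in a part of the state space. Br\"ugge, Fischer, and Igel
showed that accepting flips between equally probable states with probability
$1/2$ removes this defect: the chain is then irreducible and aperiodic for
every target distribution with full support. Their proof assigns a graph to
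each set of states and finds cycles in these graphs. We prove the same
theorem in a few lines, directly from the definition of the sampler. A flip
is forced only when it leads to a more probable state. By induction, the
sampler can return to that state at the moment when the same variable is due
again, and undo the flip. Hence any update can be skipped, and any single
variable can be changed on its own.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo methods produce approximate samples from a
distribution $p$ by simulating a chain that leaves $p$ invariant. On a finite
state space, such a chain converges to $p$ from every initial state if it is
irreducible and aperiodic. For the Metropolis algorithm
\citep{metropolis1953} applied to binary variables in a fixed order,
irreducibility cannot be taken for granted. Some flips are accepted with
certainty, so the sampler is not free to leave a variable alone, and
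simulations of Ising models can get locked in \citep{friedberg1970}.

\citet{brugge2013} repaired this for restricted Boltzmann machines by
randomizing the decision between equally probable states. Later they proved
that the repair works for all binary distributions with full support
\citep{brugge2021}. We give a simpler proof of the latter theorem in its
full generality.

Section~\ref{sec:main} recalls the theorem and discusses the existing routes
to it. The complete proof is in Section~\ref{sec:proof}. It is illustrated in
Section~\ref{sec:examples} and summarized in Section~\ref{sec:conclusions}.

\section{Main result}\label{sec:main}

Let $\Omega$ be a set with two elements and $p$ a strictly positive
distribution on $\Omega^n$. We follow the notation of \citet{brugge2021} and
write $f_i(\x)$ for the state obtained from $\x$ by flipping variable $i$.
The \emph{modified Metropolis operator} $T_i$ performs this flip with
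probability
\begin{equation}\label{eq:modified}
T_i(\x\to f_i(\x))=
\begin{cases}
1 & \text{if } p(f_i(\x))>p(\x),\\
1/2 & \text{if } p(f_i(\x))=p(\x),\\
p(f_i(\x))/p(\x) & \text{if } p(f_i(\x))<p(\x),
\end{cases}
\end{equation}
and otherwise stays in $\x$. The \emph{standard} operator has $1$ in place of
$1/2$. With \emph{fixed-order updates}, one step of the Markov chain is a
sweep $\T=T_n\circ\dots\circ T_1$, in which $T_1$ is applied first. The
product $p(\x)\,T_i(\x\to f_i(\x))$ does not change when $\x$ and $f_i(\x)$
are exchanged, so $p$ is stationary for each $T_i$ and hence for $\T$.

\begin{theorem}[\citealp{brugge2021}]\label{thm:main}
For every $n\ge1$ and every strictly positive distribution $p$ on $\Omega^n$,
the chain $\T$ built from the operators \eqref{eq:modified} is irreducible
and aperiodic. It therefore converges to $p$ from every initial state.
\end{theorem}

The original proof excludes closed sets of states. It turns impossible
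transitions into inequalities between values of $p$, encodes the inequalities
belonging to a set $S$ as a directed graph, and argues by induction on $|S|$,
with a case analysis, that in-degrees equal out-degrees. A directed cycle
then gives a contradiction.

A second route is spectral. \citet[Corollary~1.2]{kwon2026} show that a
sweep of reversible component-wise updates has an $L^2(p)$ spectral gap if
the random-scan Gibbs sampler has one and each update is at operator distance
less than $1$ from the corresponding Gibbs update. The last condition can be
checked for \eqref{eq:modified} by diagonalizing the $2\times2$ blocks of
$T_i$. This route also yields a rate. But even its qualitative part needs
detailed balance, the spectra of the $T_i$, and a norm argument for their
product.

The proof below needs no closed sets, degree counts, or operator norms. It
constructs the required paths, and stationarity of $p$ serves only to
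identify the limit. Several of its ingredients are known. The properties
\eqref{eq:flip} and \eqref{eq:stay} below and the aperiodicity argument are
those used by \citet{brugge2021}. Recording the position in the sweep along
with the state is a standard device, see, e.g., \citet{he2016}. Moving
towards more probable states also occurs, as we recall it, in the argument of
\citet{brugge2013} for bipartite models. Our contribution is the recursion
\eqref{eq:detour}, which we have not found in earlier work.

The two operators agree in the absence of ties, so the consequence drawn by
\citet{brugge2021} for the standard algorithm follows as well.

\begin{corollary}
If $p$ is strictly positive and $p(f_i(\x))\ne p(\x)$ for all $\x$ and $i$,
then the conclusion of Theorem~\ref{thm:main} also holds for the standard
Metropolis operator.
\end{corollary}

\section{Proof of main result}\label{sec:proof}

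We first show that the sampler can advance to any position in the sweep with
no net change of state, and then use this to flip one variable at a time.
Two properties are read off from \eqref{eq:modified} and $p>0$:
\begin{align}
T_i(\x\to f_i(\x))&>0 &&\text{always}, \tag{a}\label{eq:flip}\\
T_i(\x\to\x)&>0 &&\text{if } p(f_i(\x))\le p(\x). \tag{b}\label{eq:stay}
\end{align}

\paragraph{Basic lemma}
Let the pair $(\x,i)$ mean that the state is $\x$ and that $T_i$ is applied
next. Indices are taken modulo $n$. A \emph{move} leads from $(\x,i)$ to
$(\y,i+1)$ whenever $T_i(\x\to\y)>0$. We write $(\x,i)\reach(\y,j)$ if a
finite, possibly empty, sequence of moves leads from $(\x,i)$ to $(\y,j)$.
This relation is transitive.

\begin{lemma}\label{lem:skip}
For every state $\x$ and all $i,j$, we have $(\x,i)\reach(\x,j)$.
\end{lemma}

\begin{proof}
We use induction over the finitely many states in order of decreasing
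probability, so assume the claim for all states strictly more probable than
$\x$. By transitivity, it suffices to treat $j=i+1$. Let $\y=f_i(\x)$. If
$p(\y)\le p(\x)$, then \eqref{eq:stay} gives a move from $(\x,i)$ to
$(\x,i+1)$. Otherwise the induction hypothesis applies to $\y$, and
\begin{equation}\label{eq:detour}
(\x,i)\;\overset{\text{\eqref{eq:flip}}}{\reach}\;(\y,i+1)
\;\overset{\text{induction}}{\reach}\;(\y,i)
\;\overset{\text{\eqref{eq:flip}}}{\reach}\;(\x,i+1).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For \textbf{irreducibility}, take any $\x$ and $i$. By
Lemma~\ref{lem:skip}, property \eqref{eq:flip}, and Lemma~\ref{lem:skip}
again,
\[
(\x,1)\reach(\x,i)\reach(f_i(\x),i+1)\reach(f_i(\x),1).
\]
These moves start and end at index $1$, so they make up a whole number of
sweeps. Thus $\T$ can reach $f_i(\x)$ from $\x$. Any two states are joined by
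a sequence of single flips, so $\T$ is irreducible.

For \textbf{aperiodicity}, let $\x$ maximize $p$. By \eqref{eq:stay}, every
$T_i$ can stay in $\x$, so $\T(\x\to\x)>0$. An irreducible chain with such a
state is aperiodic, and a finite, irreducible, aperiodic chain converges to
its stationary distribution from every initial state
\citep[Lemma~1.6 and Theorem~4.9]{levin2017}.
\end{proof}

\section{Examples}\label{sec:examples}

To see the recursion at work, let $\Omega=\{0,1\}$ and $n=2$, and give the
states $00$, $10$, $01$, $11$ the probabilities $\frac19$, $\frac29$,
$\frac29$, $\frac49$. The operator $T_1$ cannot stay in $00$. Unfolding
\eqref{eq:detour} replaces the missing move from $(00,1)$ to $(00,2)$ by
\[
(00,1)\xrightarrow{\;1\;}(10,2)\xrightarrow{\;1\;}(11,1)
\xrightarrow{1/2}(11,2)\xrightarrow{1/2}(10,1)\xrightarrow{1/2}(00,2),
\]
where each arrow is labeled with its probability. Two forced flips take the
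sampler to $11$. It stays there for one update and then undoes the flips in
reverse order.

To see where the modification matters, let $p$ be uniform on $\{0,1\}^2$ and
use the standard operator. Every update now flips its variable, so a chain
started in $00$ alternates between $00$ and $11$. Property \eqref{eq:stay}
fails at the most probable states, and the induction cannot start.

\section{Conclusions}\label{sec:conclusions}

The modified Metropolis algorithm with fixed-order updates is irreducible
because every forced flip strictly increases $p$. Undoing such a flip may
involve further forced flips, but these start from more probable states, so
the recursion ends. Since only \eqref{eq:flip} and \eqref{eq:stay} are used,
the value $1/2$ in \eqref{eq:modified} can be replaced by any constant
strictly between $0$ and $1$ without changing the proof.

\end{document}
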